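# The Exact Communication Rate of Every Network: A Polynomial-Kernel View of Linear-Span Methods for Smooth Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

With enough local updates, the accelerated dual method of Yang et al. (2026) solves smooth strongly convex decentralized problems in $\widetilde O(\sqrt{\kappa/p})$ communication rounds, where $\kappa$ is the condition number and $p$ the spectral gap. We determine exactly how far this can be improved in the standard linear-span model, with dimension and message size unrestricted. For every connected graph $G$ and every $\kappa>1$, the optimal number of rounds is $\log(1/\epsilon)/(2\xi_G)$, up to an additive constant depending on $G$ and $\kappa$. The exponent $\xi_G$ solves an extremal problem for positive semidefinite matrix polynomials whose degrees are bounded by graph distances, and it can be computed by semidefinite programming. We evaluate it exactly on paths, and up to a factor $\sqrt{(\kappa+1)/(\kappa-1)}$ on all grids. Its infimum over networks with gap at least $p$ is exactly $2\operatorname{artanh}\sqrt{p/((2-p)\kappa)}$. A dual method that sends one vector per round attains this last exponent.

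## 1. Introduction

Suppose that $M\ge2$ clients occupy the vertices of a connected graph $G$ and wish to solve

$$\min_{x\in\mathbb R^n}F(x):=\frac1M\sum_{m=1}^MF_m(x).\tag{1}$$

Client $m$ can query only $F_m$ and can talk only to its neighbors. Each $F_m$ is smooth and strongly convex, with condition number $\kappa$.

Yang et al. (2026) analyze Local Accelerated Dual Ascent (Local ADA), which runs Nesterov's method on the dual of (1) and estimates dual gradients by local updates. Given enough local updates, it needs $\widetilde O(\sqrt{\kappa/p})$ rounds. This matches the order of the lower bound of Scaman et al. (2017).

That comparison does not identify the best rate. The constants in the two bounds differ by a factor of more than two hundred (Table 1), and these constants sit in the exponent of a geometric decay. The lower bound also concerns one bad network for each gap, so it does not say what is possible on a given network. We therefore ask:

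> *When local computation is plentiful, what is the best contraction per communication round on a given graph, and what is the best that the spectral gap can guarantee?*

*Table 1.* Leading constant $c$ in the round count $c\sqrt{\kappa/\gamma}\log(1/\epsilon)$ for large $\kappa$, where $\gamma=p/(2-p)$ and local computation is free.

| Result | Bound | $c$ |
|---|---|---|
| Local ADA, tuned as in Yang et al. (2026, Theorem C.2) | upper | $4/\sqrt{2-p}$ |
| Nesterov's method on the dual (Scaman et al., 2017) | upper | $1$ |
| Triple momentum (Van Scoy et al., 2018) applied to the dual | upper | $1/2$ |
| **Theorem 2.5** | **upper and lower** | $\mathbf{1/4}$ |
| Scaman et al. (2017, Theorem 2) | lower | $1/80$ |

### 1.1. Our Contributions

We answer both questions for linear-span algorithms (Definition 2.2).

Theorem 2.4 gives the exact rate of **every graph**. Consider matrix polynomials $Q(z)$ that are correlation matrices for $z\in[-1,1]$ and whose $(m,l)$ entry has degree at most the distance from $m$ to $l$. The rate is determined by the first $z>1$ at which some $Q(z)$ has eigenvalue $-M/(\kappa-1)$. An extremal $Q$ yields a hard quadratic instance. The dual certificate yields an algorithm with the same rate on all smooth strongly convex objectives. That algorithm may send up to $M$ vectors over a link in each round.

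Theorem 2.5 gives the exact worst case for **every spectral gap**. For large $\kappa$, it shows that the round count proved for Local ADA can be divided by about $16/\sqrt{2-p}$ and by no more.

Section 4 evaluates the rate on paths and grids. The algorithms used there and in Theorem 2.5 send a single vector per link and round.

### 1.2. Related Work

**Distributed optimization.** Arjevani & Shamir (2015) and Scaman et al. (2017) obtain lower bounds by splitting Nesterov's chain function between two groups of clients. Methods of matching order are given by Scaman et al. (2017), Kovalev et al. (2020) and Yang et al. (2026), among others. Our instances generalize the chain construction by using all pairwise distances at once.

**Exact rates.** On one machine, the optimal rate is known from Van Scoy et al. (2018) and Drori & Taylor (2022). Peaceman–Rachford splitting contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Giselsson & Boyd, 2017), and our formula returns this value on a complete graph. On networks, Sundararajan et al. (2020) optimize a certified rate within a family of algorithms, and Tian et al. (2026) study exact worst-case rates of gradient tracking. Wang & Wang (2026) find by performance estimation that the benefit of local updates in DIGing saturates quickly. We know of no earlier result giving the minimax rate on a general graph.

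**Control and interpolation.** Lemma 3.1 rests on the weighted off-by-one inequality of Lessard et al. (2016). Ozaslan et al. (2025) design constrained optimization methods by Nevanlinna–Pick interpolation. Lemma 3.2 is an interpolation statement with vanishing constraints, in the spirit of Davidson et al. (2009). Rotkowitz et al. (2010) showed that delays obeying a triangle inequality make controller design convex. The new point here is that the obstructions to interpolation are hard instances for all linear-span algorithms, including adaptive ones.

## 2. Decentralized Optimization

**Notations.** Let $d(m,l)$ be the graph distance and $\Delta$ the diameter. We stack the clients' vectors as the rows of an $M\times n$ matrix and use the Frobenius inner product. We write $\|X\|_E^2=\langle X,EX\rangle$ and $\Pi=\mathbf 1\mathbf 1^\top/M$. The Chebyshev polynomial of degree $k$ is $\mathsf T_k$.

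**Assumption 2.1.** Every $F_m$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu>1$.

Dividing the objectives by $\mu$, we take $\mu=1$ and $L=\kappa$ throughout. Our algorithm class is the black-box model of Scaman et al. (2017), with local computation free of charge.

**Definition 2.2.** In a *linear-span algorithm*, each client holds a subspace of $\mathbb R^n$, initially $\{0\}$.

- At any time, and arbitrarily often, client $m$ may enlarge its subspace by applying $\nabla F_m$, $\nabla F_m^*$ or a proximal map of $F_m$ to one of its elements.
- In a *round*, each client adds its neighbors' subspaces to its own.
- After $T$ rounds, client $m$ outputs an element $\hat x^m$ of its subspace.

All choices may be adaptive and may depend on $G$ and $\kappa$.

Let $x^*$ solve (1). We measure the error and the size of an instance by

$$\mathrm{err}_T=\frac1M\sum_m\|\hat x^m-x^*\|^2,\qquad R^2=\frac1M\sum_m\|\nabla F_m(0)\|^2 .$$

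Yang et al. (2026) measure the objective gap at the average output. This gives the same rates, because every client can learn the average in $\Delta$ further rounds.

### 2.1. The Exponent of a Graph

**Definition 2.3.** A *kernel* on $G$ is a symmetric $M\times M$ matrix $Q(z)$ of real polynomials such that

$$Q_{mm}=1,\qquad \deg Q_{ml}\le d(m,l),\qquad Q(z)\succeq0\quad\text{for }z\in[-1,1].$$

The *exponent* of $G$ is $\xi_G=\operatorname{arccosh}z_G$, where

$$z_G=\min\Big\{z\ge1:\ \lambda_{\min}(Q(z))\le-\frac M{\kappa-1}\ \text{ for some kernel }Q\Big\}.\tag{2}$$

The kernel $I+z(e_1e_2^\top+e_2e_1^\top)$ shows that the set in (2) is nonempty. Kernels form a compact set, since their entries have bounded degree and are bounded by $1$ on $[-1,1]$. So the minimum is attained, and $z_G>1$. Put

$$A_Q(z)=I+\frac{\kappa-1}MQ(z).$$

By minimality and continuity,

$$A_Q(z_G)\succeq0\text{ for every kernel }Q,\qquad A_Q(z_G)\text{ is singular for some kernel }Q.\tag{3}$$

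### 2.2. Convergence

**Theorem 2.4.** *Fix a connected graph $G$ with $M\ge2$ and a number $\kappa>1$. Let $\rho=e^{-\xi_G}$. There are constants $c,C>0$, depending only on $G$ and $\kappa$, such that the following hold.*

*(a) For every $T$, there are quadratics satisfying Assumption 2.1 in dimension $M(T+\Delta+1)$ on which every linear-span algorithm has $\mathrm{err}_T\ge c\rho^{2T}R^2>0$.*

*(b) Under Assumption 2.1, in any dimension, Algorithm 1 has $\mathrm{err}_T\le C\rho^{2T}R^2$ for all $T\ge1$. It evaluates eight exact gradients per client and round.*

*Hence the minimax number of rounds needed for $\mathrm{err}_T\le\epsilon R^2$ is $\frac{\log(1/\epsilon)}{2\xi_G}+O(1)$ as $\epsilon\to0$.*

We have not tried to minimize the number eight.

Say that $G$ *has gap at least* $p\in(0,1]$ if there is a symmetric matrix $W$, supported on the edges and the diagonal, with $W\mathbf 1=\mathbf 1$ and $\|W-\Pi\|_2\le1-p$. This is the network assumption of Yang et al. (2026).

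**Theorem 2.5.** *For every $\kappa>1$ and $p\in(0,1]$, with $\gamma=p/(2-p)$,*

$$\sup\big\{e^{-\xi_G}:\ G\text{ has gap at least }p\big\}=\frac{\sqrt{\kappa/\gamma}-1}{\sqrt{\kappa/\gamma}+1}.$$

*The supremum is unchanged if $W$ must be entrywise nonnegative. Algorithm 2 attains this rate on every graph with gap at least $p$.*

The ratio $\kappa/\gamma$ is the usual bound on the condition number of the dual function. The theorem says that the Chebyshev rate for this ratio is attainable for nonquadratic objectives. It also says that knowing the graph and sending arbitrarily long messages cannot improve it in the worst case.

### 2.3. Extension to Stochastic Gradients

**Corollary 2.6.** *Under Assumption 2.1, suppose that gradient estimates are unbiased, have variance at most $\sigma^2$, and use independent samples across calls and clients. With minibatches of size $B$, Algorithm 1 satisfies*

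$$\mathbb E\,\mathrm{err}_T\le C\big(e^{-2\xi_GT}R^2+\sigma^2/B\big),$$

*where $C$ depends only on $G$ and $\kappa$.*

Thus $O(1/\epsilon)$ local samples per round, the order used by Local ADA, suffice for the exact rate. The lower bound still applies, since exact gradients are a special case.

## 3. Analysis Framework

Split each query point of client $m$ into two parts:

$$a(x)=\frac{\nabla F_m(x)-x}{\kappa-1},\qquad b(x)=x-a(x),\qquad\text{so that}\quad\nabla F_m(x)=\kappa a(x)+b(x).$$

Let $a^*,b^*$ be the stacked values at $x^*$. Consensus means $(I-\Pi)(a^*+b^*)=0$, and optimality means $\Pi(\kappa a^*+b^*)=0$. Together these give

$$b^*=-\Gamma a^*,\qquad\Gamma:=I+(\kappa-1)\Pi.\tag{4}$$

A proximal step finds a point $x$ with $s\,a(x)+b(x)=v$, for a given slope $s>0$ and input $v$. We replace it by the following routine. It uses $K$ gradients and starts from the client's previous query point $x_0$.

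> **Local$(s,v,K)$.** Set $h=1-\min\{s,1/s\}$ and $\omega_k=h^{K-k}(1-h)/(1-h^K)$, with $0^0=1$.
>
> - If $s\ge1$, query $x_k=v/s+h\,b(x_{k-1})$ for $k=1,\dots,K$. Return $\alpha=\sum_k\omega_ka(x_k)$ and $\beta=v-s\alpha$.
> - If $s<1$, query $x_k=v+h\,a(x_{k-1})$ for $k=1,\dots,K$. Return $\beta=\sum_k\omega_kb(x_k)$ and $\alpha=(v-\beta)/s$.

Before the first round, every client queries the point $0$. An exact proximal step would give $\langle\alpha-a^*,\beta-b^*\rangle\ge0$. The routine keeps this inequality up to a telescoping term.

**Lemma 3.1.** *Suppose that in each round $t\ge1$, client $m$ obtains $(\alpha^m_t,\beta^m_t)$ from $\mathrm{Local}(s_m,v_t^m,K)$, with arbitrary inputs $v_t^m$. If $h_m^K\le\rho^2<1$ for all $m$, then there are numbers $S_t\ge0$ with $S_0\le M\|x^*\|^2/(4(1-\rho^2))$ and*

$$\langle\alpha_t-a^*,\beta_t-b^*\rangle\ge S_t-\rho^2S_{t-1}.\tag{5}$$

The next lemma turns the first half of (3) into a communication rule.

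**Lemma 3.2.** *Let $\rho\in(0,1)$ and $z_0=(\rho+\rho^{-1})/2$. Suppose that $A_Q(z_0)\succeq0$ for every kernel $Q$. Then there are finitely many vectors $u_j\in\mathbb R^M$ and angles $\vartheta_j$ such that the matrices $N_k=\sum_j\cos(k\vartheta_j)\,u_ju_j^\top$ satisfy:*

1. *$(N_k)_{ml}=0$ whenever $0\le k<d(m,l)$;*
2. *$N_0+2\sum_{k\ge1}\rho^kN_k=\Gamma$;*
3. *$N_0=\operatorname{diag}(s_m)$ with $s_m>0$ and $(1-\min\{s_m,1/s_m\})^8\le\rho^2$.*

> **Algorithm 1.** Take $N_k$ and $s_m$ from Lemma 3.2 with $\rho=e^{-\xi_G}$. In round $t=1,\dots,T$, client $m$:
>
> 1. sends its latest vector $\alpha^m_{t-1}$ to its neighbors, and relays the vectors that first reached it in the previous round;
> 2. sets $v_t^m=-2\sum_{k=1}^{t-1}\rho^k\sum_l(N_k)_{ml}\,\alpha^l_{t-k}$;
> 3. computes $(\alpha^m_t,\beta^m_t)=\mathrm{Local}(s_m,v^m_t,8)$.
>
> **Output:** $\hat x^m=\alpha^m_T+\beta^m_T$.

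Nothing is sent in round $1$. The vector $\alpha_\tau^l$ reaches client $m$ in round $\tau+d(m,l)$. By property 1, step 2 therefore uses only vectors that have arrived.

### 3.1. Proof Sketches for Theorems 2.4 and 2.5

**Theorem 2.4.** In the hard instance, a kernel prescribes the angles between the subspaces on which different clients have high curvature. The degree constraints imply that, after $T$ rounds, each client can produce only polynomials of degree $T$ in its own coordinates. In those coordinates the minimizer is a rational function with a pole at $z_G$. Polynomials approximate it no faster than $e^{-\xi_GT}$.

For the upper bound, property 2 makes the solution a fixed point. The filter in step 2 has an energy $V_t\ge0$ satisfying $V_t=\rho^2V_{t-1}-\langle\alpha_t-a^*,\beta_t-b^*\rangle$. By (5), $V_t+S_t$ contracts by $\rho^2$. Appendix B gives both proofs.

**Theorem 2.5.** The upper bound is a special case of Theorem 3.3 below. For the lower bound, we construct nearly extremal kernels on products of biased random walks (Appendix D).

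### 3.2. A Dual Method with One Vector per Round

Choose numbers $\mu_m>0$ with mean $1$, and set $D_\mu=\operatorname{diag}(\mu_m)$ and $D_L=D_\mu+(\kappa-1)I$. This amounts to moving strong convexity between clients, a device from Scaman et al. (2017, Section 4.3).

Let $\Lambda\succeq0$ be supported on the edges and the diagonal, with null space $\operatorname{span}(\mathbf 1)$. Suppose that $\theta\in(0,1)$ and

$$\Lambda\preceq D_\mu,\qquad\text{every nonzero eigenvalue of }D_L^{-1}\Lambda\text{ is at least }\theta^2.\tag{6}$$

Put $\rho=(1-\theta)/(1+\theta)$ and $D_s=\operatorname{diag}(s_m)=\theta D_LD_\mu^{-1}$. Choose $K$ so that $h_m^K\le\rho^2$ for all $m$.

> **Algorithm 2.** Set $\zeta_{-1}=\zeta_0=r_0=0$. In round $t=1,\dots,T$, compute:
>
> 1. $y_{t-1}=\frac12D_L^{-1}(\zeta_{t-1}-r_{t-1})+\frac12D_\mu^{-1}(\zeta_{t-1}+r_{t-1})$;
> 2. $\zeta_t=\zeta_{t-1}+\rho^2(\zeta_{t-1}-\zeta_{t-2})-(1+\rho)^2\Lambda y_{t-1}$;
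> 3. $v_t=D_\mu^{-1}(\zeta_t+\rho r_{t-1})/(1+\rho)$ and $(\alpha_t^m,\beta^m_t)=\mathrm{Local}(s_m,v_t^m,K)$;
> 4. $r_t=(1+\rho)D_\mu(\beta_t-D_s\alpha_t)-\rho\zeta_{t-1}$.
>
> **Output:** $\hat x^m=\alpha^m_T+\beta^m_T$.

Only step 2 communicates. It is a heavy-ball step on the dual, in which $y_{t-1}$ serves as an inexact dual gradient. Local ADA has the same architecture, but here the local response is deliberately filtered through $r_t$.

**Theorem 3.3.** *Under Assumption 2.1 and (6), Algorithm 2 with exact gradients has $\mathrm{err}_T\le C\rho^{2T}R^2$, where $C$ depends only on $\kappa$ and the algorithm's parameters. Consequently, $\xi_G\ge2\operatorname{artanh}\theta$.*

## 4. Examples

**Proposition 4.1 (paths).** *On the path with $M\ge2$ vertices, $\xi_G$ is the positive solution of*

$$\frac{\sinh(M\xi)}{M\sinh\xi}=\frac{\kappa+1}{\kappa-1}.$$

*Algorithm 2 attains this exponent.*

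**Proposition 4.2 (grids).** *On the $n_1\times\dots\times n_q$ grid with all $n_i\ge2$, let $\mathcal V=\sum_i(n_i^2-1)/12$. Then*

$$\sqrt{(\kappa-1)\mathcal V}\le\frac1{\xi_G}\le\sqrt{(\kappa+1)\mathcal V}.$$

Hypercubes are included. The $5\times6$ grid in the experiments of Yang et al. (2026) has $\mathcal V=59/12$. For $\kappa=100$, the proposition determines its exponent to about one percent.

## 5. Conclusion

For linear-span algorithms on smooth strongly convex problems, (2) gives the exact communication rate of every network. Theorem 2.5 gives the exact limit of any guarantee stated in terms of the spectral gap.

Our results concern $\epsilon\to0$ on a fixed graph. We have not optimized the additive constants or the batch size, and the graphs used for sharpness in Theorem 2.5 are very large. We do not know a closed form for cycles. We also do not know whether one vector per link and round attains $\xi_G$ on every graph.

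## A. Proofs for Preliminaries

A tilde denotes the difference between a quantity and its value at the solution.

### Proof of Lemma 3.1

Fix a client with $s\ge1$. The function $\phi=(F_m-\frac12\|\cdot\|^2)/(\kappa-1)$ is convex and $1$-smooth, with gradient $a$. Hence

$$\phi(x')\ge\phi(x)+\langle a(x),x'-x\rangle+\tfrac12\|a(x')-a(x)\|^2 .$$

With $\psi=\phi-\frac12\|a\|^2$, this reads $\psi(x')-\psi(x)\ge\langle a(x),b(x')-b(x)\rangle$. Define $\Phi(x)=\psi(x)-\psi(x^*)-\langle a(x^*),\tilde b(x)\rangle$. Then $\Phi\ge0$ and

$$\langle\tilde a(x),\tilde b(x)-\tilde b(x')\rangle\ge\Phi(x)-\Phi(x').$$

Taking $x'=x^*$ gives $\Phi(x)\le\langle\tilde a(x),\tilde b(x)\rangle\le\|x-x^*\|^2/4$. Now combine the cases $x'=x_{k-1}$ and $x'=x^*$ with weights $h$ and $1-h$. Writing $a_k=a(x_k)$ and $b_k=b(x_k)$, we obtain

$$\langle\tilde a_k,\tilde b_k-h\tilde b_{k-1}\rangle\ge\Phi(x_k)-h\Phi(x_{k-1}).\tag{7}$$

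Put $v^*=sa(x^*)+b(x^*)$, so that $x^*=v^*/s+hb(x^*)$. The update rule gives $\tilde b_k-h\tilde b_{k-1}=\tilde v/s-\tilde a_k$. The weights $\omega_k$ sum to one, so Jensen's inequality and (7) yield

$$\frac{\langle\tilde\alpha,\tilde\beta\rangle}s=\langle\tilde\alpha,\tilde v/s-\tilde\alpha\rangle\ge\sum_k\omega_k\langle\tilde a_k,\tilde v/s-\tilde a_k\rangle\ge\frac{1-h}{1-h^K}\big(\Phi(x_K)-h^K\Phi(x_0)\big).$$

The factors $1/s$ and $1-h$ are equal and cancel.

If $s<1$, apply the same argument to $\frac12\|\cdot\|^2-\phi$, which is convex and $1$-smooth with gradient $b$. The roles of $a$ and $b$ are exchanged, the slope is $1/s$, and the input is $v/s$.

Finally, let $S_t$ be the sum over clients of $\Phi/(1-h^K)$ at the last query point of round $t$. Since $h^K\le\rho^2$, both (5) and the bound on $S_0$ follow. ∎

### Proof of Lemma 3.2

**Step 1: a quadrature rule.** Let $\mathcal U$ be the space of symmetric matrix polynomials $P$ with $\deg P_{ml}\le d(m,l)$. Let $\mathcal C\subset\mathcal U$ be the cone of those that are positive semidefinite on $[-1,1]$.

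The diagonal entries of any $P\in\mathcal C$ are nonnegative constants $f_m^2$, and a zero diagonal entry forces its row to vanish. So the elements of $\mathcal C$ are exactly the matrices $\operatorname{diag}(f)\,Q\operatorname{diag}(f)$ with $f\in\mathbb R^M$ and $Q$ a kernel. For such $P$,

$$\langle P(z_0),\Gamma\rangle=f^\top A_Q(z_0)f\ge0 .\tag{8}$$

The cone $\mathcal C$ is defined by the functionals $P\mapsto w^\top P(z)w$ with $\|w\|=1$ and $z\in[-1,1]$. They form a compact set and all equal $1$ at $P=I$, so their conic hull is closed. By (8) and the bipolar theorem, there are finitely many $w_j\in\mathbb R^M$ and $z_j=\cos\vartheta_j$ such that

$$\langle P(z_0),\Gamma\rangle=\sum_jw_j^\top P(z_j)w_j\qquad\text{for all }P\in\mathcal U.$$

Entrywise, this says

$$q(z_0)\Gamma_{ml}=\sum_jq(z_j)\,w_{jm}w_{jl}\qquad\text{whenever }\deg q\le d(m,l).\tag{9}$$

In particular, $\sum_jw_jw_j^\top=\Gamma$.

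**Step 2: properties 1 and 2.** Set $u_j=\sqrt{\lambda_j}\,w_j$, where

$$\lambda_j=\frac{1+\rho^2-2\rho z_j}{1-\rho^2}=\frac{2\rho(z_0-z_j)}{1-\rho^2}.$$

Property 1 is (9) with $q(z)=(z_0-z)\mathsf T_k(z)$. Property 2 follows from the Poisson identity $1+2\sum_{k\ge1}\rho^k\cos k\vartheta_j=1/\lambda_j$.

**Step 3: property 3.** By property 1, $N_0$ is diagonal. Let $\theta=(1-\rho)/(1+\rho)$. Since $\theta\le\lambda_j\le1/\theta$,

$$\theta\Gamma\preceq N_0\preceq\Gamma/\theta,\qquad\theta\Gamma^{-1}\preceq N_0^{-1}\preceq\Gamma^{-1}/\theta .$$

Take traces of the last two inequalities against $I-\Pi$ and $\Pi$, respectively. This gives $\theta\le\frac1M\sum_ms_m^{-1}\le1/(\theta\kappa)$, so $\theta^2\le1/\kappa$. The diagonal entries give $s_m\ge\theta$ and

$$\frac1{s_m}\ge\theta\Big(1-\frac{1-1/\kappa}M\Big)\ge\frac{\theta(1+1/\kappa)}2\ge\frac{\theta(1+\theta^2)}2 .$$

Thus $h_m\le1-\theta(1+\theta^2)/2=(1-\theta)\big(1+\theta(1+\theta)/2\big)$. It follows that

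$$\frac{h_m^4}\rho\le(1-\theta)^2(1-\theta^2)\Big(1+\frac{\theta+\theta^2}2\Big)^4\le e^{-2\theta-\theta^2}\,e^{-\theta^2}\,e^{2\theta+2\theta^2}=1 .\qquad∎$$

## B. Proofs for the Exact Rate

### Proof of Theorem 2.4(a)

By (3), there are a kernel $Q$ and a unit vector $f$ with $A_Q(z_G)f=0$.

**Part I: the instance.** Let $N=T+\Delta+1$, and let $z_1,\dots,z_N$ be the zeros of $\mathsf T_N$. Let $\mathcal E$ be the space of real functions on these points, with $\|g\|^2=\frac1N\sum_jg(z_j)^2$. Let $\mathcal P_k\subseteq\mathcal E$ consist of the restrictions of polynomials of degree at most $k$. The decision space is $\mathcal E^M$, viewed as $\mathbb R^M$-valued functions.

Define $J_m:\mathcal E\to\mathcal E^M$ by $(J_mg)(z)=g(z)\,Q(z)^{1/2}e_m$. Then $J_l^*J_m$ is multiplication by $Q_{lm}$. In particular, $J_m$ is an isometry. Regarding $f_m$ as a constant function, set

$$F_m(x)=\frac12\|x\|^2+\frac{\kappa-1}2\|J_m^*x-f_m\|^2 .$$

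The Hessian $I+(\kappa-1)J_mJ_m^*$ has its spectrum in $\{1,\kappa\}$. Also $R^2=(\kappa-1)^2/M$.

**Part II: what the clients can reach.** Define

$$\mathcal H_{m,t}=\{x:\ J_l^*x\in\mathcal P_{t+d(m,l)}\text{ for all }l\}.$$

If $m'$ is a neighbor of $m$, the triangle inequality gives $\mathcal H_{m',t-1}\subseteq\mathcal H_{m,t}$. The degree bounds on $Q$ give $J_m\mathcal P_t\subseteq\mathcal H_{m,t}$, and by definition $J_m^*\mathcal H_{m,t}\subseteq\mathcal P_t$.

So $\mathcal H_{m,t}$ contains $\nabla F_m(0)$ and is invariant under the Hessian of $F_m$. It is therefore closed under $\nabla F_m$, $\nabla F_m^*$ and all proximal maps of $F_m$. By induction, client $m$'s subspace after $t$ rounds lies in $\mathcal H_{m,t}$. In particular, $J_m^*\hat x^m\in\mathcal P_T$.

**Part III: the minimizer has a pole.** Put $y_m=f_m-J_m^*x^*$. Optimality says $x^*=\frac{\kappa-1}M\sum_lJ_ly_l$. Applying $J_m^*$ gives $A_Q(z)y(z)=f$ at every node $z=z_j$.

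Since $A_Q(z_G)f=0$, we can write $A_Q(z)f=(z_G-z)q(z)$ for a vector polynomial $q$ of degree at most $\Delta-1$. At the nodes,

$$q(z)^\top y(z)=\frac{f^\top A_Q(z)y(z)}{z_G-z}=\frac1{z_G-z}.$$

Moreover, $I\preceq A_Q(z)\preceq\kappa I$ on $[-1,1]$, so $\|q(z)\|\le\kappa/(z_G-1)$ there. Consider

$$g=\sum_mq_m\,J_m^*(\hat x^m-x^*)=\sum_mq_m\,(J_m^*\hat x^m-f_m)+\frac1{z_G-z}.$$

The last sum lies in $\mathcal P_{T+\Delta-1}=\mathcal P_{N-2}$.

**Part IV: polynomial approximation.** Let $\ell(g)=\sum_jg(z_j)/\mathsf T_N'(z_j)$. This is a multiple of the divided difference at the nodes, so it vanishes on $\mathcal P_{N-2}$. The partial fraction expansion of $1/\mathsf T_N$ then gives

$$\ell(g)=\frac1{\mathsf T_N(z_G)}=\frac2{\rho^N+\rho^{-N}}\ge\rho^N .$$

Since $|\mathsf T_N'(z_j)|\ge N$, the Cauchy–Schwarz inequality yields

$$\rho^N\le\|g\|\le\frac\kappa{z_G-1}\Big(\sum_m\|\hat x^m-x^*\|^2\Big)^{1/2}.$$

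Therefore

$$\mathrm{err}_T\ge\Big(\frac{z_G-1}{\kappa(\kappa-1)}\Big)^2\rho^{2(T+\Delta+1)}R^2 .\qquad∎$$

### Proof of Theorem 2.4(b)

By (3), Lemma 3.2 applies with $z_0=z_G$. Its third property allows us to use Lemma 3.1 with $K=8$.

Set $\alpha_t=0$ for $t\le0$, so that $\tilde\alpha_t=-a^*$ for those $t$. By (4) and property 2,

$$v^*:=N_0a^*+b^*=-2\sum_{k\ge1}\rho^kN_ka^* .$$

Hence, for $t\ge1$,

$$\tilde v_t=-2\sum_{k\ge1}\rho^kN_k\tilde\alpha_{t-k},\qquad\tilde\beta_t=\tilde v_t-N_0\tilde\alpha_t .$$

Define complex row vectors $Z_{j,t}=\sum_{k\ge0}(\rho e^{i\vartheta_j})^ku_j^\top\tilde\alpha_{t-k}$, and let $V_t=\sum_j\|Z_{j,t}\|^2$. Then

$$Z_{j,t}=\rho e^{i\vartheta_j}Z_{j,t-1}+u_j^\top\tilde\alpha_t,\qquad\tilde v_t=-2\sum_ju_j\operatorname{Re}\big(\rho e^{i\vartheta_j}Z_{j,t-1}\big).\tag{10}$$

Expanding the squares gives

$$V_t=\rho^2V_{t-1}-\langle\tilde\alpha_t,\tilde v_t\rangle+\|\tilde\alpha_t\|^2_{N_0}=\rho^2V_{t-1}-\langle\tilde\alpha_t,\tilde\beta_t\rangle .$$

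By (5), $V_t+S_t\le\rho^{2t}(V_0+S_0)$. The identities (10) also give

$$\|\tilde\alpha_t\|_{N_0}^2\le2V_t+2\rho^2V_{t-1},\qquad\|\tilde v_t\|^2\le4\|N_0\|_2\,\rho^2V_{t-1}.\tag{11}$$

Since $N_0\succ0$, we obtain $\|\tilde\alpha_T+\tilde\beta_T\|^2\le C\rho^{2T}(V_0+S_0)$.

It remains to bound the initial energy. Strong convexity gives $\|x^*\|\le R$, and smoothness gives $\|\nabla F_m(x^*)\|\le\|\nabla F_m(0)\|+\kappa R$. So $\|a^*\|^2$, $\|b^*\|^2$, $V_0$ and $S_0$ are all at most a constant times $R^2$. ∎

*Remark B.1 (computing the exponent).* This proof works for every $z_0>1$ satisfying the hypothesis of Lemma 3.2. By part (a), that hypothesis must fail when $z_0>z_G$. It holds for $1<z_0\le z_G$ by (2) and (3). The identity in (8) therefore gives

$$z_0\le z_G\iff\min\{\langle P(z_0),\Gamma\rangle:\ P\in\mathcal C,\ \operatorname{tr}P=1\}\ge0 .$$

A matrix polynomial of degree at most $2k$ is positive semidefinite on $[-1,1]$ exactly when it equals $\Sigma_0+(1-z^2)\Sigma_1$, where $\Sigma_0$ and $\Sigma_1$ are matrix sums of squares of degrees at most $2k$ and $2k-2$ (Dette & Studden, 2002). The test is thus a semidefinite program of size polynomial in $M$, and bisection finds $z_G$.

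### Proof of Corollary 2.6

With noise, the routine sees $a_k+e_k$ and $b_k-e_k$. Here $e_k$ has conditional mean zero and $\mathbb E\|e_k\|^2\le\nu^2:=\sigma^2/(B(\kappa-1)^2)$. All the algebraic steps above hold for the observed quantities, so only (7) needs attention. For $s\ge1$, its left side becomes

$$\langle\tilde a_k,\tilde b_k-h\tilde b_{k-1}\rangle+\langle e_k,\tilde b_k-\tilde a_k-h\tilde b_{k-1}+he_{k-1}\rangle-\|e_k\|^2+h\langle\tilde a_k,e_{k-1}\rangle .$$

The first term satisfies (7). The second has mean zero, and the third has mean at least $-\nu^2$.

For the last term, write $x_k=x'+\lambda e_{k-1}$, where $\lambda$ is deterministic and $x'$ does not depend on the minibatch that produced $e_{k-1}$. Within a round, $|\lambda|=h$. Across rounds, $|\lambda|\le h+2\rho|(N_1)_{mm}|/s_m\le3$. Now $\mathbb E\langle\tilde a(x'),e_{k-1}\rangle=0$ and $a$ is $1$-Lipschitz, so the last term has mean at least $-3\nu^2$.

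The case $s<1$ is symmetric. Thus (7) holds in expectation up to an error of $4\nu^2$, and

$$\mathbb E[V_t+S_t]\le\rho^2\,\mathbb E[V_{t-1}+S_{t-1}]+C\nu^2 .$$

Unrolling this recursion and applying (11) proves the claim. ∎

## C. Proof for the Dual Method

### Proof of Theorem 3.3

Set $\zeta^*=D_La^*+D_\mu b^*$ and $r^*=D_\mu b^*-D_La^*$. Together with $\alpha=a^*$, $\beta=b^*$, $y=a^*+b^*$ and $v=D_sa^*+b^*$, these values satisfy every linear relation in Algorithm 2. We subtract them and omit tildes.

Row $m$ of $\zeta^*$ is $\nabla F_m(x^*)+(\mu_m-1)x^*$, and these rows sum to zero. Hence every error $\zeta_t$ has its columns in the range of $\Lambda$. Writing such a matrix as $\Lambda^{1/2}X$, we see from (6) that

$$\|\zeta\|^2_{D_\mu^{-1}}\le\|\zeta\|^2_{\Lambda^+}\le\theta^{-2}\|\zeta\|^2_{D_L^{-1}},$$

where $\Lambda^+$ is the pseudoinverse. The form

$$\mathcal N(X,Y)=\|X-Y\|^2_{\Lambda^+-D_\mu^{-1}}+\|X+Y\|^2_{D_L^{-1}-\theta^2\Lambda^+}$$

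is therefore nonnegative on that range. Put $E=D_\mu^{-1}-D_L^{-1}\succ0$ and

$$V_t=\mathcal N(\zeta_t,\rho\zeta_{t-1})+\|r_t+\rho\zeta_{t-1}\|_E^2 .$$

We claim that

$$\rho^2V_{t-1}=\mathcal N(\zeta_t,\rho\zeta_{t-1})+\|\zeta_t+\rho r_{t-1}\|_E^2 .\tag{12}$$

Write $X=\zeta_t$, $Y=\rho\zeta_{t-1}$ and $Z=\rho^2\zeta_{t-2}$. Factoring the three differences of squares, the right side of (12) minus the left side equals $\langle X-Z,\Xi\rangle$, where

$$\begin{aligned}\Xi&=(\Lambda^+-D_\mu^{-1})(X+Z-2Y)+(D_L^{-1}-\theta^2\Lambda^+)(X+Z+2Y)+E(X+Z+2\rho r_{t-1})\\&=\Lambda^+\big[(1-\theta^2)(X+Z)-2(1+\theta^2)Y\big]+4\rho y_{t-1}.\end{aligned}$$

By step 2 of the algorithm, the bracket equals

$$\frac{4\rho}{(1+\rho)^2}\big(\zeta_t-(1+\rho^2)\zeta_{t-1}+\rho^2\zeta_{t-2}\big)=-4\rho\Lambda y_{t-1}.$$

Thus $\Xi=4\rho\Pi y_{t-1}$, which is orthogonal to $X-Z$. This proves (12).

Steps 3 and 4 give

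$$\zeta_t+\rho r_{t-1}=(1+\rho)D_\mu(\beta_t+D_s\alpha_t),\qquad r_t+\rho\zeta_{t-1}=(1+\rho)D_\mu(\beta_t-D_s\alpha_t).$$

Since $D_\mu^2ED_s=\theta(\kappa-1)I$, it follows that

$$V_t=\rho^2V_{t-1}-4(1-\rho^2)(\kappa-1)\langle\alpha_t,\beta_t\rangle .$$

By (5), the quantity $V_t+4(1-\rho^2)(\kappa-1)S_t$ contracts by $\rho^2$. Its initial value is at most $CR^2$, as in Appendix B.

Because $\mathcal N\ge0$, the energy $V_T$ controls $\|\beta_T-D_s\alpha_T\|^2$. By (12), $\rho^2V_{T-1}$ controls $\|\beta_T+D_s\alpha_T\|^2$. This proves the error bound. Comparing it with Theorem 2.4(a) as $T\to\infty$ gives $e^{-\xi_G}\le\rho$. ∎

## D. Proofs for Spectral Gaps, Paths and Grids

Let $\tau$ be an integer-valued function on the vertices that changes by at most $1$ along each edge. Then

$$Q^\tau_{ml}(z)=\mathsf T_{|\tau(m)-\tau(l)|}(z)\tag{13}$$

is a kernel, because $Q^\tau(\cos\vartheta)$ is the Gram matrix of the vectors $(\cos\tau(m)\vartheta,\sin\tau(m)\vartheta)$. For any real $\tau_0$,

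$$Q^\tau(\cosh\xi)=\mathsf c\mathsf c^\top-\mathsf s\mathsf s^\top,\qquad\mathsf c_m=\cosh\big(\xi(\tau(m)-\tau_0)\big),\quad\mathsf s_m=\sinh\big(\xi(\tau(m)-\tau_0)\big).$$

By the intermediate value theorem, we can choose $\tau_0$ so that $\mathsf c\perp\mathsf s$. Then $-\|\mathsf s\|^2$ is an eigenvalue, so for $\xi>0$,

$$(\kappa-1)\|\mathsf s\|^2\ge M\quad\Longrightarrow\quad\xi_G\le\xi .\tag{14}$$

### Proof of Theorem 2.5

**Upper bound.** Take $\mu_m=1$ and $\Lambda=(I-W)/(2-p)$. The nonzero eigenvalues of $\Lambda$ lie in $[\gamma,1]$, so (6) holds with $\theta=\sqrt{\gamma/\kappa}$. Theorem 3.3 gives $\xi_G\ge\xi_*:=2\operatorname{artanh}\sqrt{\gamma/\kappa}$.

**Lower bound.** If $p=1$, take two adjacent clients and $W=\Pi$. The kernel with $Q_{12}=z$ gives $z_G\le(\kappa+1)/(\kappa-1)=\cosh\xi_*$.

Now let $p<1$. Define $\eta>0$ by $\cosh\eta=1/(1-p)$, so that $\gamma=\tanh^2(\eta/2)$ and $\xi_*<\eta$. Fix $\xi\in(\xi_*,\eta)$. It suffices to construct a graph with gap at least $p$ and $\xi_G\le\xi$.

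*Step 1: the graph.* Let $r\le e^{-2\eta}$ be a positive rational. Consider the walk on $\{0,\dots,H\}$ that moves up with probability $r/(1+r)$ and down with probability $1/(1+r)$, staying put when a move is blocked. It is reversible, with stationary law proportional to $r^j$.

On successive differences of a function, its transition operator acts as a tridiagonal matrix with zero diagonal and off-diagonal entries $r/(1+r)$ and $1/(1+r)$. Symmetrizing this matrix shows that all nontrivial eigenvalues have modulus at most $2\sqrt r/(1+r)\le1-p$.

Run $N$ independent copies simultaneously. The product chain $\mathsf P$ satisfies the same eigenvalue bound, and its stationary law $\pi$ is rational. For a suitable integer $M$, create $M\pi(\tau)$ clients for each state $\tau=(\tau_1,\dots,\tau_N)$. Set

$$W_{ml}=\frac{\mathsf P(\tau(m),\tau(l))}{M\pi(\tau(l))}.$$

This matrix is symmetric, nonnegative and stochastic. Its nonzero eigenvalues are those of $\mathsf P$. Its support graph $G$ is therefore connected and has gap at least $p$. Each $\tau_i$ changes by at most $1$ along edges. For a uniformly random client, the $\tau_i$ are independent and each has the stationary law of the walk. Expectations below refer to this choice.

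*Step 2: a first kernel.* Put

$$u_i(m)=\frac{e^{\eta\tau_i(m)}}{\sqrt{N\,\mathbb Ee^{2\eta\tau_1}}},\qquad Z_m=\sum_iu_i(m)^2,$$

so that $\mathbb EZ=1$. Define

$$P_{ml}(z)=\frac{4\sum_iu_i(m)u_i(l)\,Q^{\tau_i}_{ml}(z)+(1-Z_m)(1-Z_l)}{(1+Z_m)(1+Z_l)} .$$

This matrix has unit diagonal and obeys the degree bounds. It is a sum of positive semidefinite matrices on $[-1,1]$, so it is a kernel. Moreover,

$$u_i(m)u_i(l)\,Q^{\tau_i}_{ml}(\cosh\eta)=\tfrac12\big(u_i(m)^2+u_i(l)^2\big),$$

which gives $P_{ml}(\cosh\eta)=1$ for all $m,l$.

Let $\bar P$ be the average entry of $P(\cosh\xi)$. Since $1+Z_m\ge1$,

$$\bar P\le4\,\frac{\mathbb Ee^{(\eta+\xi)\tau_1}\ \mathbb Ee^{(\eta-\xi)\tau_1}}{\mathbb Ee^{2\eta\tau_1}}+\operatorname{Var}Z .$$

At $r=e^{-2\eta}$, the numerator stays bounded as $H\to\infty$ because $\xi<\eta$, while the denominator grows linearly in $H$. For fixed $H$ and $r$, we have $\operatorname{Var}Z=O(1/N)$. So this upper bound can be made arbitrarily small: choose $H$ large, then a rational $r$ close to $e^{-2\eta}$, then $N$ large.

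*Step 3: the final kernel.* Let

$$\chi(z)=\frac{1-z}{(1-z)+\gamma(1+z)},\qquad Q=\chi\,\mathbf 1\mathbf 1^\top+(1-\chi)P .$$

The only pole of $\chi$ is a simple pole at $\cosh\eta$, where $1-P_{ml}$ vanishes. Hence $Q_{ml}=P_{ml}+\chi(1-P_{ml})$ is a polynomial of degree at most $\deg P_{ml}$. On $[-1,1]$ we have $0\le\chi\le1$, so $Q$ is a kernel.

Put $t=\tanh(\xi/2)$. Then $\gamma/\kappa<t^2<\gamma$, and

$$\chi(\cosh\xi)=-\frac{t^2}{\gamma-t^2}<-\frac1{\kappa-1}.$$

When the bound on $\bar P$ is small enough, the average entry of $Q(\cosh\xi)$ is therefore below $-1/(\kappa-1)$. Testing with the vector $\mathbf 1$ gives $\lambda_{\min}(Q(\cosh\xi))<-M/(\kappa-1)$. Hence $\xi_G\le\xi$. ∎

The last two proofs use the discrete Sturm oscillation theorem. For a path Laplacian $\Lambda$ with positive weights and a positive diagonal matrix $D$, an eigenvector of $D^{-1}\Lambda$ with exactly $k$ sign changes belongs to the $(k+1)$-th smallest eigenvalue.

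### Proof of Proposition 4.1

Index the vertices by $j=-\frac{M-1}2,\dots,\frac{M-1}2$. Put $\mathsf s_j=\sinh\xi j$ and $\mathsf c_j=\cosh\xi j$, so that $\mathsf c\perp\mathsf s$. Since $\sum_j\cosh2\xi j=\sinh(M\xi)/\sinh\xi$, the stated equation says $(\kappa-1)\|\mathsf s\|^2=M$. It has a unique positive solution $\xi$, and (14) gives $\xi_G\le\xi$.

For the converse, let $\theta=\tanh(\xi/2)$. Then

$$\mathsf s_{j+1}-\mathsf s_j=\theta(\mathsf c_j+\mathsf c_{j+1}),\qquad\mathsf c_j+\theta\mathsf s_j=\mathsf c_{j+1}-\theta\mathsf s_{j+1}>0 .\tag{15}$$

For each edge $(j,j+1)$, define

$$g_j=\frac{\theta(\kappa-1)\sum_{i>j}\mathsf s_i\mathsf c_i}{\mathsf c_j+\theta\mathsf s_j},$$

and set $g_j=0$ beyond the two ends. The terms $\mathsf s_i\mathsf c_i$ are strictly increasing and sum to zero, so $g_j>0$ on every edge. Let $\Lambda$ be the Laplacian with weights $g_j/(\mathsf c_j+\mathsf c_{j+1})$, and let $\mu_j=(g_{j-1}+g_j)/\mathsf c_j$.

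By (15),

$$g_{j-1}(\mathsf c_j-\theta\mathsf s_j)-g_j(\mathsf c_j+\theta\mathsf s_j)=\theta(\kappa-1)\mathsf s_j\mathsf c_j,$$

which rearranges to $g_{j-1}-g_j=\theta(\kappa-1+\mu_j)\mathsf s_j$. Let $\mathsf c'$ be $\mathsf c$ with alternating signs. Then

$$\Lambda\mathsf s=\theta^2D_L\mathsf s,\qquad\Lambda\mathsf c'=D_\mu\mathsf c' .$$

The vector $\mathsf s$ has one sign change and $\mathsf c'$ has $M-1$, so (6) holds.

It remains to check that the $\mu_j$ have mean one. By (15), $\mathsf s^\top\Lambda\mathsf s=\theta^2\,\mathsf c'^\top\Lambda\mathsf c'$. Hence $\sum_j(\kappa-1+\mu_j)\mathsf s_j^2=\sum_j\mu_j\mathsf c_j^2$, which gives $\sum_j\mu_j=(\kappa-1)\|\mathsf s\|^2=M$. Theorem 3.3 now yields $\xi_G\ge\xi$. ∎

### Proof of Proposition 4.2

Let $\tau$ be the sum of the coordinates of a vertex. Its variance is $\mathcal V$, so $\|\mathsf s\|^2\ge\xi^2M\mathcal V$. By (14), $\xi_G\le1/\sqrt{(\kappa-1)\mathcal V}$.

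For the other direction, we use the parabolic weights of the fastest mixing process on a path (Sun et al., 2006). Along axis $i$, give each edge between positions $j$ and $j+1$ the weight $j(n_i-j)/(8\mathcal V)$.

On a single axis, the centered linear function is an eigenvector with eigenvalue $1/(4\mathcal V)$ and one sign change. The grid Laplacian $\Lambda$ is the Kronecker sum of these path Laplacians, so its smallest nonzero eigenvalue is $1/(4\mathcal V)$.

Let $\mu_m$ be twice the weighted degree of $m$. Then $\Lambda\preceq D_\mu$. The identity $\sum_jj(n_i-j)=n_i(n_i^2-1)/6$ shows that the $\mu_m$ have mean one. Also $\mu_m\le\sum_in_i^2/(8\mathcal V)\le2$, so $D_L\preceq(\kappa+1)I$.

Thus (6) holds with $\theta^2=1/(4(\kappa+1)\mathcal V)$. Theorem 3.3 gives $\xi_G\ge2\theta=1/\sqrt{(\kappa+1)\mathcal V}$. ∎
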